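\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title[Fractional moments and power means]{Characterizations of distributions and expectations of power means without fractional calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the two main results of Okamura and Otobe on fractional moments and power means.
The first states, with no moment assumption, that the law of a real random variable $X$ is determined by $E[(X+\alpha)^{\lambda}]$, where $\Im\alpha>0$ and $\Re\lambda<0$, when one parameter is fixed and the other runs over a determining set.
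We derive it from Euler's limit for the exponential function.
Under a moment assumption, the same argument covers non-integer exponents with positive real part.
The second states that the expected power mean of order $p$, $0<|p|\le1$, of an i.i.d.\ sample from a Poincar\'e distribution depends on neither $p$ nor the sample size.
We derive it from the mean value property and the Schwarz lemma.
\end{abstract}

\maketitle

\section{Introduction}

Moments and sample means are the most familiar summaries of a distribution.
Both lose their use when the tails are heavy, as the Cauchy distribution shows.
Complex powers offer a remedy.
If $X$ is a real random variable, $\alpha$ lies in the upper half-plane $\HH$ and $\Re\lambda<0$, then $(X+\alpha)^{\lambda}$ is bounded, so the \emph{fractional moment} $E[(X+\alpha)^{\lambda}]$ always exists.
Likewise, the \emph{power mean}
\[ A_p(z_1,\dots,z_n) := \Bigl(\frac1n\sum_{j=1}^n z_j^p\Bigr)^{1/p} \]
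of $\HH$-valued random variables may be integrable when their arithmetic mean is not.
Akaoka, Okamura and Otobe \cite{AOO} studied these means, and computed their expectations for shifted Cauchy samples and $-1\le p<0$ by the Cauchy integral formula.

Okamura and Otobe \cite{OO} then obtained two main results.
The first is that suitable families of fractional moments characterize a distribution on $\RR$ (\cite[Theorem 4.4]{OO}, with \cite[Theorem 4.7]{OO} for $\Re\lambda>0$).
Earlier results of this type are due to Hall \cite{Hall} for translated absolute moments, Lin \cite{Lin} and Lin and Hu \cite{LH} for non-negative random variables, and Okamura \cite{O} for the Cauchy distribution.
The second is the evaluation of the fractional moments and the expected power means (\cite[Theorem 5.4]{OO}) for the \emph{Poincar\'e distributions} of Tojo and Yoshino \cite{TY}.
In \cite{OO}, both results rest on expressing $E[Z^{\lambda}]$ as a Riemann--Liouville integral or a Marchaud derivative of $E[\exp(\pm itZ)]$, according to the sign of $\Re\lambda$.

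In this paper we prove these theorems at full strength without any such expression.
For the characterization, the reason is as follows.
Differentiating $k$ times in $\alpha$ lowers the exponent from $\lambda$ to $\lambda-k$.
At $\alpha=ik/t$, the resulting function of $x$ is a constant multiple of
\[ \Bigl(1-\frac{itx}{k}\Bigr)^{\lambda-k}, \]
which converges boundedly to $\exp(itx)$ as $k\to\infty$.
This recovers the characteristic function.
The idea of evaluating the $k$-th derivative at $k/t$ is borrowed from the Post--Widder formula (Widder \cite[Chapter VII]{W}), but we do not need that formula itself.

For a Poincar\'e distribution, the reason is a symmetry.
A M\"obius map of $\HH$ onto the unit disc makes the distribution invariant under rotations.
The expectation of an integrable holomorphic function of the sample is therefore its value at the center.
Power means take values in $\HH$, so the Schwarz lemma gives their integrability for both signs of $p$ at once.
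The symmetry is known: Poincar\'e distributions correspond to two-dimensional hyperboloid distributions (see Nielsen and Okamura \cite{NO}), whose polar decomposition is classical (see Jensen \cite{J}).
The closest precedent for our use of it is the computation in \cite{AOO}, which exploits the holomorphy of the power mean.

The paper is arranged as follows.
Section \ref{sec:der} recovers the characteristic function from fractional moments.
Section \ref{sec:char} deduces the characterization theorems.
Section \ref{sec:pm}, which is independent of these two sections, computes the expectations of power means.
It also records the known Cauchy case, for which we claim no novelty.
We neither use nor reprove the fractional derivative identities of \cite{OO} and its example on the $t$-distribution.

\subsection{Notation}

Let $\NN:=\{1,2,\dots\}$, $\HH:=\{z:\Im z>0\}$, $U:=\{\lambda:\Re\lambda<0\}$ and, for $M>0$, $V_M:=\{\lambda:0<\Re\lambda<M\}$.
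A bar over a set denotes its closure.
We put $z^{\lambda}:=\exp(\lambda\log z)$ with $-\pi<\Im\log z\le\pi$ for $z\ne0$, and $0^{\lambda}:=0$.
Thus
\begin{equation}\label{eq:abs}
|z^{\lambda}|\le \exp(\pi|\Im\lambda|)\,|z|^{\Re\lambda},\qquad z\ne0.
\end{equation}

We write $\mathcal P(\RR)$ for the Borel probability measures on $\RR$.
For $\eta\in\mathcal P(\RR)$, put
\[ \varphi_{\eta}(t):=\int_{\RR}\exp(itx)\,\eta(dx),\qquad
F_{\eta}(\alpha,\lambda):=\int_{\RR}(x+\alpha)^{\lambda}\,\eta(dx), \]
the latter whenever the integral converges absolutely.
Beyond basic integration theory and complex analysis, we use only the fact that a finite measure on $\RR$ is determined by its Fourier transform.

\section{Derivatives of integer order}\label{sec:der}

Let $M\ge0$, and let $\eta\in\mathcal P(\RR)$ satisfy $\int(1+|x|)^M\eta(dx)<+\infty$.
For $M=0$ this is no restriction.
For $\alpha$ in a compact subset of $\HH$ and $x\in\RR$, the ratio $|x+\alpha|/(1+|x|)$ stays between two positive constants.
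By \eqref{eq:abs}, $(x+\alpha)^{\lambda}$ is then dominated by a multiple of $(1+|x|)^M$, locally uniformly on $\HH\times\{\Re\lambda<M\}$.
Hence $F_{\eta}$ is holomorphic in each variable on this set, and differentiation under the integral sign gives
\begin{equation}\label{eq:der}
\frac{\partial^k}{\partial\alpha^k}F_{\eta}(\alpha,\lambda)
=\lambda(\lambda-1)\cdots(\lambda-k+1)\,F_{\eta}(\alpha,\lambda-k),\qquad k\in\NN.
\end{equation}

The moments on the right-hand side yield the characteristic function.

\begin{Lem}\label{lem:euler}
For every $\eta\in\mathcal P(\RR)$, $\lambda\in\CC$ and $t>0$,
\begin{equation}\label{eq:euler}
\varphi_{\eta}(t)=\lim_{k\to\infty}\Bigl(\frac{ik}{t}\Bigr)^{k-\lambda}F_{\eta}\Bigl(\frac{ik}{t},\lambda-k\Bigr).
\end{equation}
\end{Lem}

\begin{proof}
Let $k\in\NN$ with $k>\Re\lambda$, and write $x+ik/t=(ik/t)(1-itx/k)$.
The first factor has argument $\pi/2$ and the second has argument in $(-\pi/2,\pi/2)$, so their principal logarithms add.
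The expression under the limit is therefore
\[ \int_{\RR}\Bigl(1-\frac{itx}{k}\Bigr)^{\lambda-k}\eta(dx). \]
The integrand tends to $\exp(itx)$.
Since $|1-itx/k|\ge1$, its modulus is at most $\exp(\pi|\Im\lambda|)$ by \eqref{eq:abs}.
The bounded convergence theorem gives \eqref{eq:euler}.
\end{proof}

\section{Characterizations of distributions on $\RR$}\label{sec:char}

Let $\mathcal F$ be a family of functions on a set $\Omega$.
As in \cite{OO}, $S\subset\Omega$ is a \emph{determining set} of $(\Omega,\mathcal F)$ if any two members of $\mathcal F$ that agree on $S$ agree on $\Omega$.
We write $\mathcal F_{(\cdot,\lambda)}$ and $\mathcal F_{(\alpha,\cdot)}$ for the families of those functions $F_{\eta}(\cdot,\lambda)$ and $F_{\eta}(\alpha,\cdot)$, $\eta\in\mathcal P(\RR)$, that are defined on the set $\Omega$ in question.

We begin with $\Re\lambda<0$, where no moments are assumed.

\begin{Thm}[{\cite[Theorem 4.4]{OO}}]\label{thm:neg}
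Two measures $\mu,\nu\in\mathcal P(\RR)$ coincide under each of the following conditions:\\
(i) For some $\lambda\in U$, the functions $F_{\mu}(\cdot,\lambda)$ and $F_{\nu}(\cdot,\lambda)$ agree on a determining set of $(\HH,\mathcal F_{(\cdot,\lambda)})$.\\
(ii) For some $\alpha\in\HH$, the functions $F_{\mu}(\alpha,\cdot)$ and $F_{\nu}(\alpha,\cdot)$ agree on a determining set of $(U,\mathcal F_{(\alpha,\cdot)})$.
\end{Thm}

The proof in \cite{OO} first writes $F_{\eta}$ as a fractional integral, by rotating a contour and applying Fubini's theorem.
It then inverts a Laplace transform for (i) and a Mellin transform for (ii).
Below, \eqref{eq:der} and \eqref{eq:euler} replace all three steps, and (ii) reduces to (i).

\begin{proof}
Suppose (i).
By the definition of a determining set, $F_{\mu}(\cdot,\lambda)=F_{\nu}(\cdot,\lambda)$ on $\HH$.
As $\lambda\notin\{0,1,2,\dots\}$, the coefficient in \eqref{eq:der} is non-zero, so $F_{\mu}(\cdot,\lambda-k)=F_{\nu}(\cdot,\lambda-k)$ on $\HH$ for all $k\in\NN$.
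By \eqref{eq:euler}, $\varphi_{\mu}(t)=\varphi_{\nu}(t)$ for $t>0$, and by complex conjugation for $t<0$.
Hence $\mu=\nu$.

Suppose (ii).
Then $F_{\mu}(\alpha,\cdot)=F_{\nu}(\alpha,\cdot)$ on $U$, and in particular at $-1,-2,\dots$.
By \eqref{eq:der}, $F_{\mu}(\cdot,-1)$ and $F_{\nu}(\cdot,-1)$ have the same Taylor series at $\alpha$.
They therefore agree on $\HH$, and (i) holds with $\lambda=-1$.
\end{proof}

We turn to $\Re\lambda>0$.

\begin{Thm}\label{thm:pos}
Let $\mu,\nu\in\mathcal P(\RR)$ have finite absolute moments of order $M>0$.
They coincide under each of the following conditions:\\
(i) For some $\lambda\in V_M\setminus\NN$, the functions $F_{\mu}(\cdot,\lambda)$ and $F_{\nu}(\cdot,\lambda)$ agree on a determining set of $(\HH,\mathcal F_{(\cdot,\lambda)})$.\\
(ii) For some $\alpha\in\overline{\HH}$, the functions $F_{\mu}(\alpha,\cdot)$ and $F_{\nu}(\alpha,\cdot)$ agree on a determining set of $(V_M,\mathcal F_{(\alpha,\cdot)})$.
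\end{Thm}

This is \cite[Theorem 4.7]{OO}, with the hypothesis $\Re\lambda\notin\NN$ weakened to $\lambda\notin\NN$.
Only the case of real $\alpha$ needs a further argument.
There we use the classical reduction to Mellin transforms on half-lines; compare \cite{Lin} and \cite[Section 3]{O}.

\begin{proof}
Under (i) we have $\lambda\notin\{0,1,2,\dots\}$, so the proof of Theorem \ref{thm:neg} (i) applies unchanged.

Under (ii) we have $F_{\mu}(\alpha,\cdot)=F_{\nu}(\alpha,\cdot)$ on $V_M$.
If $\alpha\in\HH$, both sides are holomorphic on $\{\Re\lambda<M\}$.
Hence they agree on $U$, and Theorem \ref{thm:neg} (ii) applies.

If $\alpha\in\RR$, we translate the measures and assume that $\alpha=0$.
For $\eta\in\{\mu,\nu\}$ and $\lambda\in V_M$,
\[ F_{\eta}(0,\lambda)=m_{\eta}^{+}(\lambda)+\exp(i\pi\lambda)\,m_{\eta}^{-}(\lambda),
\qquad m_{\eta}^{\pm}(\lambda):=\int_{\{\pm x>0\}}|x|^{\lambda}\,\eta(dx). \]
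For real $\lambda\in(0,\min\{1,M\})$, the numbers $m_{\eta}^{\pm}(\lambda)$ are real and $\exp(i\pi\lambda)$ is not, so $m_{\mu}^{\pm}(\lambda)=m_{\nu}^{\pm}(\lambda)$.
For $\lambda\in\overline{V_M}$ the integrands are dominated by $1+|x|^M$, so $m_{\eta}^{\pm}$ are holomorphic on $V_M$ and continuous on $\overline{V_M}$.
It follows that $m_{\mu}^{\pm}(it)=m_{\nu}^{\pm}(it)$ for all $t\in\RR$.
Now $t\mapsto m_{\eta}^{\pm}(it)$ is the Fourier transform of the image of $\eta|_{\{\pm x>0\}}$ under $x\mapsto\log|x|$.
Thus $\mu=\nu$ on both open half-lines, and also on $\{0\}$ because both have total mass one.
\end{proof}

\begin{Rem}
The condition $\lambda\notin\NN$ in Theorem \ref{thm:pos} (i) cannot be relaxed.
For $\lambda\in\NN$, the function $F_{\eta}(\cdot,\lambda)$ depends only on the first $\lambda$ moments of $\eta$, and these do not determine $\eta$ in general.
\end{Rem}

\section{Expectations of power means}\label{sec:pm}

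We first note that a power mean is a holomorphic map into $\HH$.

\begin{Lem}\label{lem:mean}
Let $n\ge1$ and $0<|p|\le1$.
Then $A_p$ maps $\HH^n$ holomorphically into $\HH$, and $A_p(z,\dots,z)=z$ for $z\in\HH$.
\end{Lem}

\begin{proof}
The map $z\mapsto z^p$ is biholomorphic from $\HH$ onto the sector $\{re^{ip\theta}:r>0,\ 0<\theta<\pi\}$, with inverse $w\mapsto w^{1/p}$.
The sector is convex because $|p|\le1$.
\end{proof}

\subsection{Cauchy distributions}

The Cauchy distribution with parameter $\gamma\in\HH$ has density $\Im\gamma/(\pi|x-\gamma|^2)$ on $\RR$.

\begin{Thm}[{\cite[Theorem 7.1]{AOO}, \cite[Theorem 5.1]{OO}}]
Let $n\ge2$, $-1\le p<0$ and $\alpha\in\HH$.
If $X_1,\dots,X_n$ are independent Cauchy variables with parameter $\gamma$, then
$E[A_p(X_1+\alpha,\dots,X_n+\alpha)]=\gamma+\alpha$.
\end{Thm}

This result is not used later.
The method, integration in one variable at a time, is that of \cite{AOO}.

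\begin{proof}
Put $Z_j:=X_j+\alpha$ and $A:=A_p(Z_1,\dots,Z_n)$.
We first check that $A\in L^1$, using that $E[|Z_j|^s]<+\infty$ for $0<s<1$.
Here $C$ denotes various constants.
If $p>-1$, then $\Re(e^{-ip\pi/2}Z_j^p)\ge\cos(p\pi/2)|Z_j|^p>0$, so $|A|\le C\min_j|Z_j|\le C|Z_1Z_2|^{1/2}$.
If $p=-1$ and $n\ge3$, then $-\Im(Z_j^{-1})=\Im\alpha/|Z_j|^2$ gives $|A|\le C\min_j|Z_j|^2\le C|Z_1Z_2Z_3|^{2/3}$.
If $p=-1$ and $n=2$, then $A=2Z_1Z_2/(Z_1+Z_2)$, so
\[ E[|A|]\le C\iint f(x)f(y)f(x+y)\,dx\,dy,\qquad f(x):=\frac1{1+|x|}. \]
This is finite, since $f\in L^{3/2}(\RR)$ and $uvw\le(uv)^{3/2}+(vw)^{3/2}+(wu)^{3/2}$ for $u,v,w\ge0$.

Now fix $z_2,\dots,z_n\in\HH$.
The function $h(z):=A_p(z+\alpha,z_2,\dots,z_n)$ is holomorphic near $\overline{\HH}$.
It is bounded by $(|\Im(z_2^p)|/n)^{1/p}$, as all the $p$-th powers have negative imaginary part.
The residue theorem gives $E[h(X_1)]=h(\gamma)$.
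Treating each variable in turn, we get $E[A]=A_p(\gamma+\alpha,\dots,\gamma+\alpha)=\gamma+\alpha$.
\end{proof}

\subsection{Poincar\'e distributions}

Let $a,c>0$ and $b\in\RR$ satisfy $ac>b^2$.
For $z=x+iy\in\HH$, put
\[ Q(z):=\frac{a(x^2+y^2)+2bx+c}{y},\qquad D:=\sqrt{ac-b^2},\qquad \beta:=-\frac ba+\frac Da\,i. \]
The Poincar\'e distribution with parameter $(a,b,c)$ is the probability measure
\[ \frac{D}{\pi}\exp(2D-Q(z))\,\frac{dx\,dy}{y^2} \]
on $\HH$.
Throughout this subsection, $n\ge1$ and $Z_1,\dots,Z_n$ are independent with this distribution.

The numerator of $Q$ is a positive definite quadratic form in $(x,y,1)$, and $y\le|z|$.
Hence there is a constant $K>0$ such that
\begin{equation}\label{eq:Qbound}
|z|+|z|^{-1}\le K\,Q(z),\qquad z\in\HH.
\end{equation}
Let $\psi(z):=(z-\beta)/(z-\overline{\beta})$, which maps $\HH$ biholomorphically onto the unit disc.
The next lemma is the polar decomposition mentioned in the Introduction.

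\begin{Lem}\label{lem:polar}
$Q(z)$ is an increasing function of $|\psi(z)|$.
The law of $\psi(Z_1)$ is invariant under rotations about $0$, and $Q(Z_1)-2D$ is exponentially distributed with mean one.
\end{Lem}

\begin{proof}
Write $\psi(z)=re^{i\theta}$ and $q=Q(z)$.
Expanding the squares, we find
\[ |z-\overline{\beta}|^2+|z-\beta|^2=\frac{2yq}{a},\qquad
|z-\overline{\beta}|^2-|z-\beta|^2=\frac{4yD}{a}. \]
Their quotient gives $q=2D(1+r^2)/(1-r^2)$, which increases from $2D$ to $+\infty$ with $r$.
The second identity also gives $|\psi'(z)|=(2D/a)|z-\overline{\beta}|^{-2}=(1-r^2)/(2y)$.
Therefore
\[ \frac{dx\,dy}{y^2}=\frac{4r\,dr\,d\theta}{(1-r^2)^2}=\frac{dq\,d\theta}{2D}, \]
and in the coordinates $(q,\theta)$ the distribution is $\exp(2D-q)\,dq\,d\theta/(2\pi)$.
\end{proof}

\begin{Prop}\label{prop:mvp}
Let $G:\HH^n\to\CC$ be holomorphic.\\
(i) If $G(Z_1,\dots,Z_n)\in L^1$, then $E[G(Z_1,\dots,Z_n)]=G(\beta,\dots,\beta)$.\\
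(ii) If $G(\HH^n)\subset\HH$ and $G(\beta,\dots,\beta)=\beta$, then $G(Z_1,\dots,Z_n)\in L^1$.
\end{Prop}

For both parts we restrict $G$ to a disc through the sample.
This is the standard device of slice functions on a polydisc (see Rudin \cite{R}).

\begin{proof}
Put $W_j:=\psi(Z_j)$ and $\rho:=\max_j|W_j|$, so that $0<\rho<1$ almost surely.
The random function
\[ g(\zeta):=G\bigl(\psi^{-1}(\zeta W_1),\dots,\psi^{-1}(\zeta W_n)\bigr) \]
is holomorphic on $\{|\zeta|<1/\rho\}$, with $g(0)=G(\beta,\dots,\beta)$ and $g(1)=G(Z_1,\dots,Z_n)$.

(i) By Lemma \ref{lem:polar} and independence, $g(e^{i\theta})$ has the same law as $g(1)$ for each $\theta$.
By Fubini's theorem and the mean value property,
\[ E[g(1)]=E\Bigl[\frac1{2\pi}\int_0^{2\pi}g(e^{i\theta})\,d\theta\Bigr]=G(\beta,\dots,\beta). \]

(ii) The function $\psi\circ g$ maps $\{|\zeta|<1/\rho\}$ into the unit disc and vanishes at $0$.
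The Schwarz lemma gives $|\psi(g(1))|\le\rho=\max_j|\psi(Z_j)|$.
By \eqref{eq:Qbound} and Lemma \ref{lem:polar},
\[ |g(1)|\le K\,Q(g(1))\le K\max_jQ(Z_j)\in L^1. \qedhere \]
\end{proof}

\begin{Thm}\label{thm:poincare}
Let $n\ge1$, and let $Z_1,\dots,Z_n$ be independent Poincar\'e variables with parameter $(a,b,c)$.\\
(i) $E[Z_1^{\lambda}]=\beta^{\lambda}$ for every $\lambda\in\CC$.\\
(ii) If $t>0$ and $0<|p|<1$, then $\exp(t|Z_1|^p)\in L^1$.\\
(iii) If $0<|p|\le1$, then
\[ E\Biggl[\Bigl(\frac1n\sum_{j=1}^nZ_j^p\Bigr)^{1/p}\Biggr]=-\frac ba+\frac Da\,i. \]
\end{Thm}

Here $p$ is real.
This is \cite[Theorem 5.4]{OO}, except that the exponent in (i) may now be complex.
The proof in \cite{OO} computes $E[\exp(itZ_1)]$, takes a fractional derivative, sums a Taylor series to get $E[\exp(itZ_1^p)]$, and takes a second fractional derivative.
The last three steps are carried out separately for $p<0$ and $p>0$.
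We need none of these steps, and (iii) no longer depends on (i) and (ii).

\begin{proof}
By \eqref{eq:Qbound}, $|Z_1|^s\le(KQ(Z_1))^{|s|}$ for every real $s$.
Since $Q(Z_1)-2D$ is exponentially distributed, this gives (ii).
Together with \eqref{eq:abs}, it also gives $Z_1^{\lambda}\in L^1$, so (i) is Proposition \ref{prop:mvp} (i) for $G=z_1^{\lambda}$.
Finally, by Lemma \ref{lem:mean}, both parts of Proposition \ref{prop:mvp} apply to $G=A_p$, and this gives (iii).
\end{proof}

\begin{Rem}
By Proposition \ref{prop:mvp}, every holomorphic map $G:\HH^n\to\HH$ with $G(z,\dots,z)=z$ is an unbiased estimator of $\beta$ in the Poincar\'e family.
The geometric mean $\prod_jz_j^{1/n}$, which corresponds to $p=0$, is one more example.
\end{Rem}

\end{document}
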